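# No Periodic Vector Quantizer with Error Uniform over a Ball Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ling and Li constructed shift-periodic quantizers whose error is exactly uniform over the $n$-ball. They conjectured that the one with the least normalized entropy is based on the hexagonal lattice for $n=2$, and on the face-centered cubic lattice for $n=3$. We prove that for every $n\ge2$, no shift-periodic quantizer attains the least normalized entropy. Moreover, for every finite $V$, the infimum over quantizers whose period lattice has covolume at most $V$ is strictly larger than the unrestricted infimum. The quantization cells may be arbitrary measurable sets, and there may be infinitely many of them per period. We give an explicit gap for the two conjectured lattices. For general $V$ the gap is not effective.

## I. Introduction

A dithered lattice quantizer produces an error that is uniform over a basic cell. Ling and Li [1] showed that the basic cell can be replaced by a ball, if the quantizer is only required to be periodic and may have cells of many shapes. The cost is a *redundancy*: the excess of the normalized entropy over the negative logarithm of the volume of the ball. They obtained redundancies of at most $0.635$ bits for $n=2$, $1.288$ bits for $n=3$, and $1.617n+4$ bits in general. They conjectured that the optimal quantizers in dimensions two and three are based on the hexagonal and face-centered cubic lattices, scaled to have the volume of the ball as covolume.

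In this paper, we show that both conjectures are false, and that no other choice of period lattice repairs them. Let $R_n(V)$ be the infimum of the redundancy over shift-periodic quantizers with error uniform over the unit $n$-ball and covolume at most $V$, and let $R_n=\inf_V R_n(V)$. Our main result (Theorem 7) is
$$R_n(V)>R_n\qquad\text{for all } n\ge 2 \text{ and } V<\infty .$$
Thus every such quantizer can be improved, and the covolumes of any sequence approaching the infimum tend to infinity. In contrast, for $n=1$ the uniform scalar quantizer is optimal.

The proof has two parts. We first show that $R_n$ does not change if the quantizer is drawn at random and only the *magnitude* of the error is constrained (Proposition 4). This also gives $R_n\le\log e$. By duality, an optimal quantizer would then follow a nearest-neighbor rule for some radial cost, about which we initially know only that it is integrable.

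We then compare this quantizer with a small translate of itself. The mass pushed out through one side of the ball must travel along chains of reassignments and enter through the other side. Optimality forces many of these chains to be short, whereas the curvature of the sphere leaves room for very few short chains.

### Other Related Works

The closest subsequent work is the rejection-sampled universal quantizer [2], which extends the scalar theory of [3]. It achieves redundancy at most $\log e$ using common randomness. Lemma 3 below is that construction applied to a residual, and the last step of Proposition 4 is the greedy dissection of [1, Lemma 10]. For mean squared error, periodic structures are optimal in the plane [5] and are expected to be optimal in general [4]; see [6] for recent work in dimension three.

Our nearest-neighbor rule is the entropy-constrained rule of Chou, Lookabaugh and Gray [7], with the distortion measure supplied by duality. The role of curvature goes back to Dubins, Hirsch and Karush [8], who showed that a disk is not scissors congruent to a square. Their obstruction does not apply to general cells, since a ball and a cube of equal volume are equidecomposable by finitely many translations [9], even with measurable [10] or Borel [11] pieces. All the regularity we use must therefore be derived from optimality. Comparing a solution with its translates is the idea of the sliding method [12], and Lemma 13 is in the spirit of the Denjoy–Khintchine theorem [13, Ch. IX].

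### Notations

Throughout, $n\ge2$, logarithms are to the base 2, and $\ell(a):=-a\log a$. We write $\mu$ for Lebesgue measure, $B$ for the closed unit ball, $\beta:=\mu(B)$, and $\sigma:=\mathrm{Unif}(B)$. The measure of $F\subseteq\mathbb R$ is $|F|$. Constants $C$ and those in $O(\cdot)$ may depend on $n$ and on the quantizer under discussion.

The letter $\theta$ denotes a unit vector, which is uniformly distributed under $\mathbb P_\theta$. One coordinate of $\theta$ has density at most $C(1-t^2)^{-1/2}$. Hence for $\rho>0$ and $v\ne0$,
$$\mathbb P_\theta\big(\|\rho\theta+v\|^2\in F\big)\le C\big(|F|/(\rho\|v\|)\big)^{1/2}.\tag{1}$$
For a radial set $E\subseteq B$, we have
$$\big|\{\|z\|^2:z\in E\}\big|\le\sigma(E)^{2/n}.\tag{2}$$
For $0<a\le1$, $c=\log(1/a)$ and $s\ge0$ (with $s\le a$ in the second inequality),
$$\ell(a+s)\le\ell(a)+s(c-\log e),\qquad \ell(a-s)\le\ell(a)-s(c-\log e)-\frac{s^2}{2a}.\tag{3}$$

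## II. Shift-Periodic Quantizers and Ensembles

### A. Redundancy

**Definition 1** ([1]). A measurable map $Q:\mathbb R^n\to\mathbb R^n$ with countable range and bounded error $x-Q(x)$ is *shift-periodic* with lattice $\Lambda$ if $Q(x+\lambda)=Q(x)+\lambda$ for all $\lambda\in\Lambda$. Let $x$ be uniform over a basic cell. The *error distribution* is the law of $x-Q(x)$, and the *normalized entropy* is $\bar H(Q)=\mathbb E[-\log\mu(Q^{-1}(Q(x)))]$. When the error lies in $B$ almost surely, the *redundancy* is $R(Q):=\bar H(Q)+\log\beta$.

To take limits, we need to let an input be shared among several reconstruction points.

**Definition 2.** A *soft quantizer* consists of a lattice $\Lambda$, countably many points $q_i$, and measurable weights $w_i:\mathbb R^n\to[0,1]$ vanishing outside $B$, such that
$$\sum_i\sum_{\lambda\in\Lambda}w_i(x-q_i-\lambda)=1\quad\text{a.e.}\tag{4}$$
Write $m\beta$ for the covolume of $\Lambda$, and put
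$$a_i:=\int w_i\,d\sigma,\qquad g:=\frac1m\sum_iw_i,\qquad R:=\frac1m\sum_i\ell(a_i).$$
The soft quantizer is *hard* if its weights take values in $\{0,1\}$. An *ensemble* is a random soft quantizer, with all data jointly measurable. Its $g$ and $R$ are the expectations of those of its members.

We have $\sum_i a_i=m$, and $g$ is the error density with respect to $\sigma$. A shift-periodic quantizer with error in $B$ is a hard quantizer with the same $R$: take representatives $q_i$ of the reconstruction points modulo $\Lambda$, and let $w_i$ be the indicator of $Q^{-1}(q_i)-q_i$. If its error is uniform, then $\sum_i w_i=m$ on $B$, so $m$ is an integer.

Passing to a sublattice changes neither $g$ nor $R$. Merging points $q_i$ that are congruent modulo $\Lambda$ preserves $g$ and does not increase $R$. After merging, a hard quantizer is shift-periodic up to a null set.

### B. Removing the Randomness

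The following lemma completes a partially defined quantizer by rejection sampling. The proof is given in Appendix A.

**Lemma 3.** Suppose that the left side of (4) equals $1-u(x)$, where $u\ge0$ has mean $\varepsilon>0$ over a period. Let $f$ be a bounded probability density with respect to $\sigma$. After passing to a sublattice, we can add random points and weights to obtain an ensemble, in which the new weights contribute $\varepsilon f$ to $g$ and at most $\varepsilon\log(e\|f\|_\infty/\varepsilon)$ to $R$.

Write $g^\circ$ for the average of $g$ over rotations. The next result is proved in Appendix B.

**Proposition 4.** Every ensemble with $g^\circ=1$ satisfies $R\ge R_n$.

Taking $u=f=1$ in Appendix A shows that the bound of [2] holds without common randomness.

**Corollary 5.** If $p$ is the density of a lattice sphere packing in $\mathbb R^n$, then
$$R_n\le\frac{1-p}{p}\log\frac1{1-p}\le\log e .$$
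In particular, $R_2\le0.352$ and $R_3\le0.683$.

## III. Main Results

We begin with a direct improvement that applies to the two conjectured lattices.

**Proposition 6.** Let $Q$ be shift-periodic with lattice $\Lambda$ and error distribution $\sigma$. Let $v\in\Lambda\setminus2\Lambda$ satisfy $1\le\|v\|<2$, and put $A:=B\cap(B+v)$. There is a quantizer $Q'$, shift-periodic with a sublattice of index two, with error distribution $\sigma$ and
$$R(Q')\le R(Q)-2\sigma(A)^2\log e .$$

*Proof.* Choose a homomorphism $\chi:\Lambda\to\mathbb Z/2\mathbb Z$ with $\chi(v)=1$, and call $q_i+\lambda$ even or odd according to $\chi(\lambda)$. The sets $A$ and $A-v$ are disjoint up to a null set. Reassign the inputs of each odd point $q$ to $q+v$ if their error lies in $A$, and to $q-v$ if it lies in $A-v$. This exchanges equal masses between the errors $z\in A$ and $z-v$, so the error remains uniform.

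Let $b_i:=\int_{A\cup(A-v)}w_i\,d\sigma$, so that $\sum_i b_i=2m\sigma(A)$. The even and odd copies of cell $i$ now have normalized volumes $a_i+b_i$ and $a_i-b_i$. By the Cauchy–Schwarz inequality, the redundancy decreases by
$$\frac1m\sum_i\Big(\ell(a_i)-\frac{\ell(a_i+b_i)+\ell(a_i-b_i)}2\Big)\ge\frac{\log e}{2m}\sum_i\frac{b_i^2}{a_i}\ge2\sigma(A)^2\log e.\qquad\blacksquare$$

For the hexagonal and face-centered cubic lattices of covolume $\beta$, a shortest vector gives $\sigma(A)>0.0124$ and $\sigma(A)>0.0131$, respectively. Every quantizer with one of these period lattices and uniform error is therefore more than $4\cdot10^{-4}$ bits above the infimum.

Proposition 6 says nothing once the period is long, so it leaves open that some superstructure is optimal. Our main result excludes this.

**Theorem 7.** Let $n\ge2$.

1. No soft quantizer with $g=1$ has $R=R_n$. In particular, no shift-periodic quantizer with error uniform over $B$ has minimum normalized entropy.
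2. For every $V<\infty$, we have $R_n(V)>R_n$.

By a linear change of variables, the same holds for ellipsoids. The first part is proved in Section IV. The second part follows from it by compactness, as shown in Appendix F.

## IV. Nonexistence of an Optimal Quantizer

In this section and in Appendices C–E, we assume for contradiction that a soft quantizer has $g=1$ and $R=R_n$. By merging and discarding, we may assume that the $q_i$ are distinct modulo $\Lambda$ and that $a_1\ge a_2\ge\cdots>0$. Put $c_i:=\log(1/a_i)$, $\mathbb T:=\mathbb R^n/\Lambda$ and $\mathcal Q:=\{q_i+\lambda\}$. A point $q=q_i+\lambda$ has *class* $i$, and we write $c_q:=c_i$.

### A. The Nearest-Neighbor Rule

The following duality statement is proved in Appendix C.

**Lemma 8.** There is a radial Borel function $\varphi:B\to\mathbb R$, integrable with $\int\varphi\,d\sigma=0$, such that every ensemble with bounded $g$ satisfies
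$$R+\int\varphi g\,d\sigma\ge R_n.\tag{5}$$

Our quantizer attains equality in (5). Set $\varphi:=+\infty$ outside $B$, and define
$$\Psi_q(x):=\varphi(x-q)+c_q,\qquad\psi:=\inf_{q\in\mathcal Q}\Psi_q,\qquad\psi_p:=\inf_{q\in\mathcal Q\setminus\{p\}}\Psi_q .$$

**Lemma 9.** The quantizer is hard, and it maps almost every $x$ to the unique minimizer $Q(x)$ of $q\mapsto\Psi_q(x)$. For $\eta\ge0$, the cell $C_q:=Q^{-1}(q)$ satisfies
$$\mu\{x\in C_q:\ \Psi_{q'}(x)\le\Psi_q(x)+\eta\text{ for some }q'\ne q\}\le2\eta\,\mu(C_q).\tag{6}$$

*Proof.* Fix $q$ of class $i$ and a finite set of other points of $\mathcal Q$. Pass to a sublattice with no nonzero vector of length at most 2. Whenever $x\in q+B$ and one of these points $q'$ satisfies $\Psi_{q'}(x)\le\Psi_q(x)+\eta$, move the weight of $q$ at $x$ to the first such $q'$. Do this periodically with respect to the sublattice.

Let $s\beta$ be the mass taken from $q$. By (3), the sum $\sum_j(\ell(a_j)+\int\varphi w_j\,d\sigma)$ over one new period increases by at most $s\eta-s^2/(2a_i)$. Hence (5) gives $s\le2\eta a_i$. Now let the finite set exhaust $\mathcal Q\setminus\{q\}$. The case $\eta=0$ shows that $q$ has weight only where it is the unique minimizer, and the general case gives (6). $\blacksquare$

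The next lemma controls the small cells. The proof is given in Appendix D.

**Lemma 10.**

1. The fraction of $\mathbb T$ on which $\psi>t$, and the number $\sigma(\varphi>t)$, are both at most $e^22^{-t}$.
2. After changing $\varphi$ on a null set, $\varphi\ge-K$ for some $K\ge0$.
3. There are $O(1+t)$ classes with $c_i\le t$, and $\sum_ia_i^\gamma<\infty$ for every $\gamma>0$.
4. For each $p\in\mathcal Q$, we have $\psi_p(p+\theta)<\infty$ for almost every $\theta$. For all $i$ and $0<\delta<1/2$,
$$\mu\{x\in C_{q_i}:\|x-q_i\|>1-\delta\}\le C\delta\,a_i^{1/(5n)}.$$

### B. Comparison with a Translate

**Definition 11.** A point $x\in\mathbb T$ is an *exit point* for $h\in\mathbb R^n$ if $x+h\notin Q(x)+B$. It is *$(N,L)$-regular* if $Q(x)$ and $q':=Q(x+h)$ both have class at most $N$, and $\Psi_{q'}(x)$ and $\Psi_{q'}(x+h)$ are finite and differ by at most $L\|h\|$.

Since the error is uniform, the exit points have measure $m\,\mu(B\setminus(B-h))\ge\kappa\|h\|$ for small $h$, where $\kappa>0$. The following regularity statement is proved in Appendix E.

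**Lemma 12.** Fix a unit vector $u$. There are $N,L$ and a sequence $\delta_k\downarrow0$ such that, for each of $h=\pm\delta_ku$, at least three quarters of the exit points (by measure) are $(N,L)$-regular.

*Proof of Theorem 7, part 1.* Let $\delta=\delta_k$ and $h=\delta u$. We ignore null sets.

*Step 1: paths.* Regard each $x\in\mathbb T$ with $Q(x+h)\ne Q(x)$ as an *edge*
$$\text{from }\ z^-(x):=x-Q(x)\in B\quad\text{ to }\quad z^+(x):=x-Q(x+h)\in B-h .$$
On all of $\mathbb T$, the maps $z^-$ and $z^+$ are piecewise translations, and are $m$-to-one onto $B$ and $B-h$ respectively. They agree off the set of edges. Hence each $z\in B\cap(B-h)$ has as many incoming as outgoing edges. Pair these in the order of the classes of $Q(x+h)$ and $Q(x)$, respectively.

This defines an injective, measure-preserving successor map. The edges without a predecessor are the exit points for $h$. The edges without a successor are those $x$ for which $x+h$ is an exit point for $-h$. The iterated images of the set of exit points are disjoint and $\mathbb T$ has finite measure, so almost every exit point starts a finite path. We measure a set of paths by the measure of their first edges, which equals that of their last edges.

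Call a path *regular* if its first edge is regular for $h$ and its last edge, shifted by $h$, is regular for $-h$. By Lemma 12, the regular paths have measure at least $\kappa\delta/2$.

*Step 2: monotonicity.* Put $D(z):=\varphi(z+h)-\varphi(z)$ on $B\cap(B-h)$. Let $x$ be an *inner* edge of a path, that is, neither its first nor its last. With $q=Q(x)$ and $q'=Q(x+h)$,
$$D(z^-(x))-D(z^+(x))=\big[\Psi_{q'}(x)-\psi(x)\big]+\big[\Psi_q(x+h)-\psi(x+h)\big].\tag{7}$$
Both brackets are nonnegative, so $D$ decreases along the path. On a regular path, $D\le L\delta$ at the head of the first edge and $D\ge-L\delta$ at the tail of the last. Therefore both brackets in (7) are at most $2L\delta$ on every inner edge.

*Step 3: many paths are short.* By (6), the inner edges of regular paths have total measure at most $4L\delta m\beta$. Hence the regular paths with more than $T$ inner edges have measure at most $4L\delta m\beta/T$. Applying (6) at $x$ and at $x+h$, those with an inner edge involving a class above $N'$ have measure at most $8L\delta\beta\sum_{i>N'}a_i$.

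We can thus choose $T$ and $N'\ge N$, independently of $k$, so that a set of paths of measure at least $\kappa\delta/4$ have at most $T$ inner edges and involve only classes up to $N'$.

*Step 4: few paths are short.* Such a path runs from some $z\in B\setminus(B-h)$ to some $z+w\in(B-h)\setminus B$. In particular, $w\neq0$. Also, $w$ is a sum of at most $T+2$ differences $Q(x)-Q(x+h)$, each of length at most 3 and involving only classes up to $N'$. So $w$ lies in a finite set that does not depend on $k$.

For each such $w$, the conditions
$$1-\delta<\|z\|\le1,\qquad 1<\|z+w\|\le1+\delta$$
confine $z$ to a set of measure $O(\delta^{3/2})$, by (1). Each $z$ starts at most $m$ paths. Hence $\kappa\delta_k/4=O(\delta_k^{3/2})$, which is false for large $k$. $\blacksquare$

## V. Conclusion and Discussions

We have shown that for $n\ge2$, the least entropy of a shift-periodic quantizer with error uniform over the ball is approached only as the period grows without bound. The obstruction arises because large periods allow rotations to be averaged. An optimum must then be optimal under a radial constraint alone, and the resulting cells cannot reassemble into a ball.

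Our proof does not determine $R_n$, and it gives no rate for $R_n(V)-R_n$. It does not exclude that $R_2$ is approached by patchworks of ever larger, differently rotated hexagonal grains, nor that $R_n$ is attained by an ensemble. These questions remain open.

## References

[1] C. W. Ling and C. T. Li, "Vector quantization with error uniformly distributed over an arbitrary set," arXiv:2305.06788.

[2] C. W. Ling and C. T. Li, "Rejection-sampled universal quantization for smaller quantization errors," arXiv:2402.03030.

[3] M. Hegazy and C. T. Li, "Randomized quantization with exact error distribution," *IEEE Inf. Theory Workshop*, 2022.

[4] A. Gersho, "Asymptotically optimal block quantization," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[5] L. Fejes Tóth, "Sur la représentation d'une population infinie par un nombre fini d'éléments," *Acta Math. Hungar.*, vol. 10, 1959.

[6] A. D. Aydin and M. Iacobelli, "Local crystallization in three-dimensional quantization," arXiv:2610.28547.

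[7] P. A. Chou, T. Lookabaugh and R. M. Gray, "Entropy-constrained vector quantization," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[8] L. Dubins, M. W. Hirsch and J. Karush, "Scissor congruence," *Israel J. Math.*, vol. 1, 1963.

[9] M. Laczkovich, "Decomposition of sets with small boundary," *J. London Math. Soc.*, vol. 46, 1992.

[10] Ł. Grabowski, A. Máthé and O. Pikhurko, "Measurable circle squaring," *Ann. of Math.*, vol. 185, 2017.

[11] A. S. Marks and S. T. Unger, "Borel circle squaring," *Ann. of Math.*, vol. 186, 2017.

[12] H. Berestycki and L. Nirenberg, "On the method of moving planes and the sliding method," *Bol. Soc. Brasil. Mat.*, vol. 22, 1991.

[13] S. Saks, *Theory of the Integral*, 2nd ed., 1937.

[14] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Springer, 1959.

## Appendix A: Proof of Lemma 3

Pass to a sublattice for which the balls $B+\lambda$ have disjoint interiors. Let $b:=f/\|f\|_\infty$, extended by zero, and let $\tilde b$ be its periodization. The mean of $\tilde b$ is $p:=1/(m\|f\|_\infty)$. Draw $y_1,y_2,\ldots$ independently and uniformly from a basic cell, and give $y_k$ the weight
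$$w'_k(z):=u(y_k+z)\,b(z)\prod_{j<k}\big(1-\tilde b(y_k+z-y_j)\big).$$
The expected unassigned fraction after $k$ steps is $\varepsilon(1-p)^k$, so (4) holds almost surely.

We have $\mathbb Ew'_k=\varepsilon(1-p)^{k-1}b$, so the contribution to $g$ is $\varepsilon f$. By Jensen's inequality, the contribution to $R$ is at most
$$\frac1m\sum_{k\ge1}\ell\big(\varepsilon mp(1-p)^{k-1}\big)=\varepsilon\Big(\log\frac{\|f\|_\infty}\varepsilon+\frac{1-p}p\log\frac1{1-p}\Big)\le\varepsilon\log\frac{e\|f\|_\infty}{\varepsilon}.$$

## Appendix B: Proof of Proposition 4

Assume $R<\infty$. Applying a uniformly random rotation, we may assume $g=1$.

We may also assume that all members are hard. For $x$ in a basic cell, split $[0,1]$ into consecutive intervals whose lengths are the terms of (4). Assign $x$ according to a single uniform random variable, and extend periodically. This preserves the expected weights, and does not increase $R$ by Jensen's inequality.

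Fix a small $\varepsilon>0$. By the law of large numbers and Scheffé's lemma, there are finitely many members whose average density is within $\varepsilon$ of 1 in $L^1(\sigma)$, and whose average redundancy is at most $R+\varepsilon$.

Cut a cube $[0,r)^n$, with $M:=r^n/\beta$ an integer, into equal slabs, one for each member. In each slab, keep the cells of that member whose reconstruction points lie in period parallelepipeds at distance more than 1 from the complement of the slab. For large $r$, we obtain disjoint cells $C_i\subseteq q_i+B$ such that, with $a_i=\mu(C_i)/\beta$,
$$\Big\|\frac1M\sum_i1_{C_i-q_i}-1\Big\|_{L^1(\sigma)}\le2\varepsilon,\qquad\frac1M\sum_i\ell(a_i)\le R+2\varepsilon .$$
Trim the cells so that each $z\in B$ lies in at most $M$ of the sets $C_i-q_i$, by keeping the first $M$ indices. By (3), this adds at most $2\varepsilon\log e$ to the redundancy. The unassigned set $U$ now occupies a fraction $u\le2\varepsilon$ of the torus $\mathbb R^n/r\mathbb Z^n$.

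The set $A\subseteq B$ of errors used fewer than $M$ times has $\sigma(A)\ge u$. By averaging over $q$, some translate satisfies $\mu(U\cap(A+q))\ge u^2\beta$. Make this intersection a new cell with reconstruction point $q$, and repeat.

The unassigned fractions $u_k$ tend to zero, since $u_{k+1}\le u_k-u_k^2/M$. In the limit, almost every error is used exactly $M$ times. The new cells contribute at most
$$\sum_k(u_k-u_{k+1})\,2\log\frac1{u_k}\le\int_0^{2\varepsilon}2\log\frac1u\,du$$
to the redundancy. Extending periodically and letting $\varepsilon\to0$ gives $R_n\le R$.

## Appendix C: Proof of Lemma 8

For a bounded radial probability density $f$, let $W(f)$ be the infimum of $R$ over ensembles with $g^\circ=f$. The function $W$ is convex, since ensembles can be mixed. We have $W(1)=R_n$ by Proposition 4, and $0\le W(f)\le\log(e\|f\|_\infty)$ by Lemma 3.

Thus $W$ is bounded near 1 in the affine space of radial $L^\infty$ functions of mean one, and has a continuous subgradient there. This gives a bounded linear functional $\mathcal L$ on radial $L^\infty$ functions with
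$$\mathcal L(1)=0,\qquad W(f)+\mathcal L(f)\ge R_n .$$

Let $E$ be radial with $\sigma(E)=\varepsilon>0$. Taking $f=1_E/\varepsilon$ gives $\mathcal L(1_E)\ge-\varepsilon\log(e/\varepsilon)$.

For the other direction, delete from the optimal quantizer all weight with error in $E$, and complete it by Lemma 3 with the uniform density. By (3),
$$W(1-1_E+\varepsilon)\le R_n+\varepsilon\log(e^2/\varepsilon).$$
Hence $\mathcal L(1_E)\le\varepsilon\log(e^2/\varepsilon)$.

Therefore $E\mapsto\mathcal L(1_E)$ is countably additive and absolutely continuous. Its Radon–Nikodym derivative is the required $\varphi$, because $\int\varphi g\,d\sigma=\int\varphi g^\circ d\sigma$.

## Appendix D: Proof of Lemma 10

*Part 1.* Let $\{\psi>t\}$ occupy a fraction $\varepsilon>0$ of $\mathbb T$. Delete it from the cells, and complete by Lemma 3 with the uniform density. By (3), the left side of (5) increases by at most $\varepsilon(-t+\log e)+\varepsilon\log(e/\varepsilon)$. This must be nonnegative, so $\varepsilon\le e^22^{-t}$. The second bound follows because $\psi(x)\ge\varphi(x-Q(x))$ and the error is uniform.

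*Part 2.* There are at least $m+1$ classes. Otherwise every $a_i$ equals 1, and congruent balls tile $\mathbb R^n$, which is impossible for $n\ge2$.

Put $c:=c_{m+1}$ and $\mathcal Q':=\{q\in\mathcal Q:c_q\le2c\}$. This set consists of finitely many classes. Let $2\eta$ be its minimum distance, and define
$$G:=\{z\in B:\varphi(z)<-t\}\cup\{z\in B:\|z\|\ge\eta,\ \varphi(z)<-t+c\}.$$
Below, $o(1)$ refers to $t\to\infty$. Both $G$ and $G':=\{\varphi<-t+2c\}\supseteq G$ have measure $o(1)$. By (1) and (2), for $q\ne q'$ in $\mathcal Q'$, the set $q'+G'$ contains an $o(1)$ fraction of each sphere of radius at least $\eta$ about $q$, uniformly in the radius.

Every point is at distance at least $\eta$ from one of $q,q'$, so $\mu((q+G)\cap(q'+G))=o(1)\mu(G)$. Hence the union of the sets $q_j+G$, $j\le m+1$, has measure at least $(m+1-o(1))\mu(G)$ in $\mathbb T$.

Consider $x=q_j+z$ in this union, and let $q=Q(x)$ and $z'=x-q$. By Lemma 9, $\varphi(z')\le\varphi(z)+c-c_q$. There are four cases.

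- If $q=q_j$, then $z'=z\in G$.
- If $q\notin\mathcal Q'$, then $\varphi(z')<-t$, so $z'\in G$.
- If $q\in\mathcal Q'\setminus\{q_j\}$ and $\|z\|<\eta$, then $\|z'\|\ge\eta$ and $\varphi(z')<-t+c$, so $z'\in G$.
- Otherwise $\|z\|\ge\eta$ and $z'\in G'$. These points have measure $o(1)\mu(G)$.

The inputs with error in $G$ have measure exactly $m\mu(G)$. Thus $(m+1-o(1))\mu(G)\le m\mu(G)$, and $\mu(G)=0$ for large $t$.

*Part 3.* On a cell with $c_i>t$ we have $\psi>t-K$. By part 1, $\sum_{c_i>t}a_i\le C2^{-t}$. Hence the number of classes with $t<c_i\le t+1$ is bounded independently of $t$, which gives both claims.

*Part 4.* Let $t$ be large and $\xi:=2^{-t/(2n)}$. We claim that, uniformly in $p\in\mathcal Q$ and $\rho\in[1-\xi,1]$,
$$\mathbb P_\theta\big(\psi_p(p+\rho\theta)>t\big)=O(t\sqrt\xi)=O(2^{-t/(5n)}).\tag{8}$$

There are $O(t)$ points $q\in\mathcal Q$ with $\|q-p\|\le3$ and $c_q\le t/2$. The part of $p+2B$ not covered by their balls $q+B$ has $\psi>t/2-K$, and so has measure $O(2^{-t/2})$. Hence for some $\rho'\in[1+\xi,1+2\xi]$, the point $p+\rho'\theta$ lies in one of these balls except with probability $O(2^{-t/2}/\xi)=O(\xi)$. The center $q$ of such a ball satisfies $\|q-p\|\ge\xi$.

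For each such $q$, we exclude two events.

- The point $p+\rho'\theta$ lies in $q+B$ but $p+\rho\theta$ does not. This requires $\|q-p\|>\rho\ge1/2$ and $1<\|p+\rho\theta-q\|\le1+3\xi$. By (1), it has probability $O(\sqrt\xi)$.
- We have $t/2<\varphi(p+\rho\theta-q)<\infty$. By part 1, (1) and (2), this has probability $O(2^{-t/(2n)}/\sqrt\xi)=O(\sqrt\xi)$.

Outside these events, $\psi_p(p+\rho\theta)\le t$. This proves (8), and $\rho=1$ gives the first assertion.

For the second assertion, we may assume that $t:=c_i-K$ is large. Almost everywhere on $C_{q_i}$ we have $\psi_{q_i}>t$. If $\delta\le\xi$, integrate (8) over $\rho\in[1-\delta,1]$. If $\delta>\xi$, then $\mu(C_{q_i})=\beta a_i\le\beta\delta a_i^{1-1/(2n)}$.

## Appendix E: Proof of Lemma 12

Write $\varphi(z)=\Phi(\|z\|^2)$. We will show that $\Phi$ is approximately differentiable at the squared radii that matter for exit points.

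### A. A Differentiability Criterion

Call $y$ a *trough* of $f$ if the set $\{f<f(y)\}$ has lower density zero at $y$.

**Lemma 13.** A Borel function $f:(0,1)\to\mathbb R$ is approximately differentiable at almost every point that is not a trough.

*Proof.* It suffices to treat, for each $k$, the set $E$ of $y\in(1/k,1-1/k)$ such that
$$|\{f<f(y)\}\cap[y-r,y+r]|\ge r/k\quad\text{for all }r\le1/k .$$
Let $\eta:=1/(20k)$. Up to a null set, $E$ is a countable union of measurable sets $G$ with the following properties. For some $r_0\le1/k$, the diameter of $G$ is at most $r_0$. Each $y\in G$ is a point of approximate continuity of $f$, and $|[y-r,y+r]\setminus E|\le\eta r/3$ for all $r\le r_0$.

Fix $a<c$ in $G$. Cut $(a,c)$ at the points $a+2^{-j}(c-a)$ and $c-2^{-j}(c-a)$, $j\ge1$. Each resulting interval $I$ satisfies $|I\setminus E|<\eta|I|$. Choose a quantile $s_I$ with
$$|I\cap\{f<s_I\}|\le\eta|I|\le|I\cap\{f\le s_I\}| .$$

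No $y\in E\cap I$ can have $f(y)\le s_{I'}$ for $I'=I$ and for both neighbors $I'$ of $I$. Indeed, these three intervals cover the window of radius $|I|/2$ about $y$. The set $\{f<f(y)\}$ would then have measure at most $5\eta|I|<|I|/(2k)$ in that window.

By approximate continuity, $s_I$ tends to $f(a)$ and $f(c)$ at the two ends. If some $s_I$ were below $\min\{f(a),f(c)\}$, the minimum of the $s_I$ would be attained. The minimizing interval contains a point $y\in E$ with $f(y)\le s_I$, which we have just excluded. So every $s_I$ is at least $\min\{f(a),f(c)\}$. The same exclusion now gives $f(b)\ge\min\{f(a),f(c)\}$ for all $b\in G\cap(a,c)$.

Thus $f$ is quasi-concave on $G$, so it is monotone on each of two consecutive parts of $G$. By Lebesgue's differentiation and density theorems, it is approximately differentiable almost everywhere on $G$. $\blacksquare$

### B. Generic Directions

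Let $s^*\in[-K,\infty]$ be the infimum of those $s$ for which $\{y<1:\Phi(y)<s\}$ has positive lower density on the left of 1. Let $\Gamma$ be the countable group generated by $\mathcal Q$, and put $y_v(\theta):=\|\theta+v\|^2$.

Say that class $i$ *owns* $z\in B$ if $\Psi_{q_i}(q_i+z)\le\Psi_q(q_i+z)$ for all $q\in\mathcal Q$. By Lemma 9 and uniformity of the error, almost every $z$ has exactly $m$ owners.

For each rational $\eta>0$, compactness of $\mathbb T$ gives $N_\eta$ such that every $q_i$ is within distance $\eta$ of a point of class at most $N_\eta$. For $i>N_\eta$, let $q_i-d_i$ be such a point, so that $0<\|d_i\|\le\eta$. Put
$$F_i:=\{y\in[0,1]:\Phi(y)\ge c_i-K-c_{N_\eta}\}.$$
By Lemma 10 and (2), $\sum_i|F_i|^{1/4}<\infty$. Let $M_i$ be the uncentered Hardy–Littlewood maximal function of $1_{F_i}$.

Call $\theta$ *generic* if the following conditions hold for all $v,w\in\Gamma\setminus\{0\}$.

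- **(G1)** We have $y_v(\theta)\ne1$ and $\theta\cdot(\theta+v)\ne0$. Also, $v$ is not parallel to $\theta$, and $w$ is not parallel to $\theta+v$.
- **(G2)** If $y:=y_v(\theta)<1$, then $\Phi$ is approximately continuous at $y$, and almost every $z$ with $\|z\|^2=y$ has exactly $m$ owners. Moreover, $\Phi$ is approximately differentiable at $y$ if $y$ is not a trough, or if $\Phi(y)=s^*+c_i-c_j$ for some $i,j$.
- **(G3)** The point $\theta$ is a density point of each set $\{\theta':\Phi(y_v(\theta'))=\Phi(y_w(\theta'))+c_i-c_j<\infty\}$ that contains it.
- **(G4)** For every rational $\eta<\|v\|/2$, we have $M_i(\|\theta+v+d_i\|^2)\le|F_i|^{1/2}$ for all but finitely many $i$.

Almost every $\theta$ is generic. For (G1)–(G3), use (1), Lemma 13 and the density theorem. For (G4), the weak maximal inequality and (1) bound the failure probability for index $i$ by $O(|F_i|^{1/4})$, and the Borel–Cantelli lemma applies.

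**Lemma 14.** Let $\theta$ be generic and $p\in\mathcal Q$, with $s^*<\psi_p(p+\theta)-c_p<\infty$. Suppose $q\ne p$ attains $\psi_p(p+\theta)$, and put $v:=p-q$. Then $y_v(\theta)$ is not a trough of $\Phi$.

*Proof.* Put $z_0:=\theta+v$, so that $0<\|z_0\|<1$. Suppose that $y=\|z_0\|^2$ is a trough. Then there are $r_k\to0$ such that
$$|\{\Phi<\Phi(y)\}\cap[y-Ar_k,y+Ar_k]|=o(r_k)\quad\text{for every }A>0.\tag{9}$$

Let $Z$ be uniform on the cap of radius $r_k$ about $z_0$ in the sphere $\|z\|=\|z_0\|$. Then $\varphi(Z)=\varphi(z_0)$, and $Z$ almost surely has exactly $m$ owners. For $w\in\Gamma\setminus\{0\}$, condition (G1) shows that
$$\|Z+w\|^2-\|z_0+w\|^2=2w\cdot(Z-z_0)$$
is $O(r_k)$ and has density $O(1/r_k)$. For some $\alpha=\alpha(w)>0$, this density is also at least $\alpha/r_k$ on $[-\alpha r_k,\alpha r_k]$.

Let $I$ be the set of classes $i$ such that
$$\varphi(z_0)+c_i\le\varphi(z_0+q_i-q')+c_{q'}\quad\text{for all }q'\in\mathcal Q\setminus\{q_i+v\}.\tag{10}$$
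The class $i_0$ of $q$ belongs to $I$. We make three observations as $k\to\infty$.

*(a) A fixed class $i\notin I$ owns $Z$ with probability tending to zero.* Some inequality in (10) fails strictly, and by approximate continuity it fails at $Z$ with probability tending to one.

*(b) With probability tending to one, a fixed class $i\in I$ satisfies (10) with $Z$ in place of $z_0$.* Since $\varphi\ge-K$, only finitely many $q'\neq q_i$ matter. The strict inequalities persist by (G1) and (G2).

Suppose that equality holds for $q'$, and put $w:=q_i-q'$. By (G3), the functions $\Phi\circ y_v$ and $\Phi\circ y_{v+w}$ differ by a constant on a set of density one at $\theta$. Both $y_v$ and $y_{v+w}$ are submersions of the unit sphere at $\theta$, by (G1). Pulling (9) back by $y_v$ and pushing it forward by $y_{v+w}$, we see that (9) also holds at $\|z_0+w\|^2$, with the same $r_k$. Hence $\varphi(Z+w)\ge\varphi(z_0+w)$ with probability tending to one.

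*(c) The probability that some class above $N$ owns $Z$ tends to zero as $N\to\infty$, uniformly for large $k$.* Choose a rational $\eta<\min\{\|v\|/2,\,1-\|z_0\|\}$. If $i>N_\eta$ owns $Z$, comparison with $q_i-d_i$ gives $\|Z+d_i\|^2\in F_i$. We claim that
$$\mathbb P(\|Z+d_i\|^2\in F_i)\le C\,M_i(\|z_0+d_i\|^2)^{1/2}.\tag{11}$$

To see this, condition on the geodesic from $z_0$ that contains $Z$. The angle $t$ along it ranges over $[0,t_0]$, with $t_0\le1$, and has density at most $C/t_0$. Almost surely, $\|Z+d_i\|^2$ is a nonconstant function of the form $\alpha_0+\alpha_1\cos(t-t_1)$. Its range is an interval $H$ containing $\|z_0+d_i\|^2$.

The preimage of $F_i$ has measure at most $Ct_0(|F_i\cap H|/|H|)^{1/2}$. Indeed, if $[0,t_0]$ is at distance at least $t_0$ from the critical points, the derivative varies by a bounded factor on it. Otherwise $|H|$ is comparable to $|\alpha_1|t_0^2$, and the preimage has measure at most $C(|F_i\cap H|/|\alpha_1|)^{1/2}$. This proves (11). By (G4), its right side is $O(|F_i|^{1/4})$ for large $i$, which is summable.

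We now count owners on the two sides of the sphere $\|z-v\|=1$, which passes through $z_0$. The event $\|Z-v\|>1$ has probability bounded away from zero, and on it the competitor $q_i+v$ has infinite cost. By (b), the set $I$ has at most $m$ elements.

Next choose $s$ with $s^*<s<\psi_p(p+\theta)-c_p$. By the definition of $s^*$, the event $\varphi(Z-v)<s$ has probability bounded away from zero. On this event $i_0$ does not own $Z$, since $q_{i_0}+v$ has the class of $p$ and has strictly smaller cost. By (a) and (c), with positive probability all owners of $Z$ lie in $I\setminus\{i_0\}$. This set has at most $m-1$ elements, a contradiction. $\blacksquare$

### C. Regularity of Exit Points

By the definition of $s^*$ and a diagonal argument, choose $\delta_k\downarrow0$ such that
$$|\{\Phi<s\}\cap[1-2\delta_k,1]|=o(\delta_k)\quad\text{for every }s<s^*.\tag{12}$$
Let $h=\pm\delta_ku$ and $\varepsilon>0$. An exit point in $C_p$ satisfies $\|x-p\|>1-\delta_k$. By Lemma 10, parts 3 and 4, there is $N_1$ such that the exit points in cells of class above $N_1$ have measure at most $\varepsilon\delta_k$.

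Fix $p=q_j$ with $j\le N_1$, and a generic $\theta$ with $\psi_p(p+\theta)<\infty$. Put $x:=p+(1-\delta_k\tau)\theta$, with $\tau$ uniform on $[0,1]$. For $q\ne p$ and $v=p-q$, both $\|x-q\|^2$ and $\|x+h-q\|^2$ are within $O(\delta_k)$ of $y_v(\theta)$. By (G1), they have densities $O(1/\delta_k)$. Hence $\Psi_q(x)$ and $\Psi_q(x+h)$ converge in probability to $\Psi_q(p+\theta)$.

Only finitely many $q$ have $\Psi_q\le\psi_p(p+\theta)+1$ anywhere on $p+2B$. Therefore, outside an event of vanishing probability, if $x$ is an exit point in $C_p$, then $Q(x+h)$ is one of the finitely many points that attain $\psi_p(p+\theta)$. There are two cases.

- Suppose $\psi_p(p+\theta)-c_p<s^*$. Outside an event of vanishing probability, $x\in C_p$ forces $\varphi(x-p)<s$ for a fixed $s<s^*$. By (12), the probability that $x\in C_p$ tends to zero.
- Suppose $\psi_p(p+\theta)-c_p\ge s^*$. By Lemma 14 and (G2), $\Phi$ is approximately differentiable at $y_{p-q}(\theta)$ for every attaining $q$. So there is $L(\theta)<\infty$ such that, with probability tending to one, $|\Psi_q(x+h)-\Psi_q(x)|\le L(\theta)\delta_k$ for all these $q$.

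Choose $N\ge N_1$ and $L$ so that, for each $j\le N_1$ and all $\theta$ outside a set of probability $\varepsilon/N_1$, the attaining points have class at most $N$ and, in the second case, $L(\theta)\le L$. By dominated convergence, the exit points that are not $(N,L)$-regular have measure at most $C\varepsilon\delta_k+o(\delta_k)$. Taking $\varepsilon$ small compared with $\kappa$, and discarding finitely many $k$, proves the lemma.

## Appendix F: Proof of Theorem 7, Part 2

Suppose that quantizers $Q_k$ with uniform error and covolume at most $V$ have $R(Q_k)\to R_n$. Their covolumes are integer multiples of $\beta$, so we may assume that they all equal $m\beta$.

Let $s_k$ be the length of a shortest nonzero period of $Q_k$. A cell is disjoint from its translates by periods, so each line parallel to that period meets it in measure at most $s_k$. The cell also lies in a unit ball, and hence has volume at most $2^{n-1}s_k$. Thus $R(Q_k)\ge\log(\beta/(2^{n-1}s_k))$, and $s_k$ is bounded away from zero.

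Mahler's theorem [14, Ch. V] states that lattices of fixed covolume whose shortest vectors are bounded below have bases converging along a subsequence. So we may assume that the generator matrices converge, $G_k\to G$.

Order the cells of $Q_k$ by decreasing volume, with $q_{k,i}\in G_k[0,1)^n$, adding empty cells if necessary. Since $a_{k,i}\le m/i$,
$$\sum_{i>N}a_{k,i}\le\frac{mR(Q_k)}{\log(N/m)}\qquad(N>m).\tag{13}$$
Along a further subsequence, $q_{k,i}\to q_i$, and $w_{k,i}\to w_i$ weak-$*$ in $L^\infty(B)$, for every $i$. By (13) no mass is lost, so $\sum_iw_i=m$ on $B$.

For every continuous $\chi$ with compact support,
$$\sum_i\int w_{k,i}(z)\sum_{j\in\mathbb Z^n}\chi(z+q_{k,i}+G_kj)\,dz=\int\chi .$$
The inner sums are uniformly bounded and converge uniformly on $B$. By (13), the identity passes to the limit, which gives (4).

The limit is therefore a soft quantizer with $g=1$. It has $R\le R_n$ by Fatou's lemma and $R\ge R_n$ by Proposition 4. This contradicts part 1. $\blacksquare$
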